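# A Square-Root Gain over the Secant Order, and Its Limit, for Nonsmooth Convex Programs with a Regular Affine Active Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan, Wei and Li minimize a nonsmooth convex function on $\mathbb R^n$ through its Moreau–Yosida regularization, with a secant equation corrected by function values. This paper asks how fast a deterministic method can converge from exact values and gradients of the regularization. We assume that the regularization is $C^4$ near the solution with positive definite Hessian, and let $m$ be the rank of the derivative of the proximal map there. Let $\theta_d>1$ solve $\theta^d(\theta-1)=1$; this is the order of the classical secant method in $d$ variables. We prove three results on the order of convergence per evaluation. (i) If the proximal map locally takes values in an $m$-dimensional affine set, a method using the corrected equation attains every order below $\theta_{m-c_m}$, where $c_m\sim\sqrt{2\ln2\cdot m/\ln m}$. (ii) Without the affine assumption, every order below $\theta_m$ is attainable, whatever $n$ is. (iii) For $m\ge50$, no deterministic method has order above $\theta_{m-7\sqrt m}$, even in the affine case and for locally analytic regularizations. Hence, in the affine case, the best possible gain over the secant method is $m^{1/2+o(1)}$ dimensions.

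**Key Words.** Nonsmooth convex optimization; Moreau–Yosida regularization; Modified secant equation; Order of convergence; Lower bound.

**MSC 2020 subject classifications.** 90C25, 90C53, 90C60, 65K05.

## 1. Introduction

We study the convex program

$$(P)\qquad \min_{x\in\mathbb R^n} f(x),$$

in which $f:\mathbb R^n\to\mathbb R$ need not be differentiable. Its Moreau–Yosida regularization $F$ has the same minimizers and a Lipschitz gradient $g$. Yuan, Wei and Li [19] apply a three-term conjugate gradient method to $F$ and study its global convergence. The feature they emphasize is the use of function values. Following [17], they replace the gradient difference $y_k$ by $y_k+\gamma_k^*s_k$, which measures the curvature along the step $s_k$ more accurately [19, Theorem 3.1].

Their method does not turn this accuracy into a higher order of convergence. Since $s_k$ is parallel to the previous direction, $\gamma_k^*$ cancels from the numerator of their formula (3.8). On $F(x)=\nu\|x\|^2/2$ with small $\nu$, the exact method takes gradient steps with bounded step sizes and converges only linearly. We therefore ask what the same information can achieve in the hands of any method.

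An important example, which also motivates [19], is a smooth data term plus a penalty $\|Dx\|_1$. Near a nondegenerate solution, all proximal points lie in the subspace on which the vanishing components of $Dx$ stay zero. We call this the active set. Its dimension $m$ may be much smaller than $n$. For more general structured functions the active set is a curved manifold [6].

Superlinear methods based on $F$ go back at least to the Newton and quasi-Newton methods of [7, 5]. Recent work gives linear rates for conjugate gradient methods on $F$ [10], Newton acceleration on active manifolds [1], and superlinear methods using subgradients or higher derivatives of $f$ [4, 8].

When every evaluation is counted, the classical benchmark is Wolfe's secant method [18]. With its points in general position, it has order $\theta_d$ in $d$ variables [12], where

$$\theta_d^{\,d}(\theta_d-1)=1,\qquad \theta_d>1. \tag{1.1}$$

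See [14] for orders of quasi-Newton methods and [2] for efficiency comparisons. In one variable, function values raise the order through Hermite interpolation [15], and optimal orders for root-finding are known [3]. In many variables, we know of no earlier method that improves on (1.1) by an unbounded number of dimensions, nor of a lower bound that identifies the size of the possible improvement for analytic objectives.

The purpose of this paper is to supply both. Suppose that $F$ is $C^4$ near the solution with positive definite Hessian, and that evaluations are exact. The precise hypotheses are Assumptions A and B below.

(i) If the active set is affine of dimension $m$, every order below $\theta_{m-c_m}$ is attainable, where $c_m\ge1$ and $c_m\sim\sqrt{2\ln2\cdot m/\ln m}$. This includes smooth problems, where $m=n$.

(ii) If the active set is curved, every order below $\theta_m$ is attainable from gradients alone.

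(iii) For $m\ge50$, no deterministic method has order above $\theta_{m-7\sqrt m}$ on either class. This holds with unlimited memory and with $F$ analytic near the solution.

The square root has the same source in (i) and (iii). After $m-c$ secant equations, a symmetric Hessian has only $c(c+1)/2$ undetermined entries, and each older evaluation supplies one accurate scalar equation for them. The two bounds on the gain differ by a factor of order $\sqrt{\ln m}$, which we do not remove.

Section 2 fixes the assumptions and the notion of order. Sections 3 and 4 present and analyze the method for affine active sets. Section 5 treats curved active sets, Section 6 proves the lower bound, and Section 7 concludes. We write $\|\cdot\|$ for Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm.

## 2. The regularization and the order of convergence

Fix $\lambda>0$ and put

$$F(x)=\min_z\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}.$$

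Let $p(x)$ be the minimizing point. The following facts are standard.

(i) $F$ is convex, $g=\nabla F$ is $1/\lambda$-Lipschitz, and $p(x)=x-\lambda g(x)$ is nonexpansive.

(ii) $F$ and $f$ have the same minimizers. If one exists, the iteration $w\leftarrow p(w)$ converges to a minimizer [13].

**Assumption A.** The function $f$ has a minimizer $x^*$. The regularization $F$ is $C^4$ near $x^*$, its Hessian at $x^*$ is positive definite, and the positive semidefinite matrix

$$P=p'(x^*)=I-\lambda\nabla^2F(x^*)$$

has rank $m\ge1$.

**Assumption B.** The map $p$ sends a neighborhood of $x^*$ into $L=x^*+\operatorname{range}P$.

Assumption B is automatic when $m=n$. Under Assumption A, the slope of $F$ along a ray from $x^*$ is nondecreasing and initially grows linearly, uniformly over the rays. Hence $x^*$ is the only minimizer, and there is a constant $C$ with

$$\|x-x^*\|\le C\|g(x)\|\quad\text{whenever }\|g(x)\|\text{ is small enough}. \tag{2.1}$$

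The next proposition is a standard identification result. It shows that the example of Section 1 is covered.

**Proposition 2.1.** *Let $f=f_1+\|D\cdot\|_1$ with $f_1$ convex and $C^4$. Suppose that $\nabla^2f_1(x^*)$ is positive definite and that $0$ is in the relative interior of $\partial f(x^*)$. If*

$$L=\{x:(Dx)_i=0\text{ whenever }(Dx^*)_i=0\}$$

*has dimension $m\ge1$, then Assumptions A and B hold.*

*Proof.* On $L$ near $x^*$, the penalty is a linear function $b^Tz$. Its subdifferential there is a fixed set $E$ with affine hull $b+L^\perp$.

Let $z(x)$ minimize $f_1(z)+b^Tz+\|z-x\|^2/(2\lambda)$ over $L$, and let the columns of $U$ be an orthonormal basis of $L$. Then $z(x^*)=x^*$. By the implicit function theorem, $z$ is $C^3$ and

$$z'(x^*)=U\big(I+\lambda U^T\nabla^2f_1(x^*)U\big)^{-1}U^T.$$

This matrix has rank $m$ and eigenvalues in $[0,1)$.

For $x$ near $x^*$, the vector $(x-z(x))/\lambda-\nabla f_1(z(x))$ lies in $b+L^\perp$ and is close to $-\nabla f_1(x^*)$, a relative interior point of $E$. It therefore lies in $E$, so $p(x)=z(x)$. $\square$

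An *evaluation* at $x$ returns $F(x)$ and $g(x)$, and hence $p(x)$. A *method* is any deterministic rule that chooses the next evaluation point from the previous answers. It knows $n$, $m$ and $\lambda$, and works in exact arithmetic.

A method *attains order* $\tau>1$ on a class if, for each $f$ in the class, there is $b>0$ such that its $k$th evaluation point satisfies

$$\|x_k-x^*\|\le\exp(-b\tau^k)\quad\text{for all large }k.$$

It then reaches accuracy $\epsilon$ within $\ln\ln(1/\epsilon)/\ln\tau+O(1)$ evaluations. The *optimal order* of a class is the supremum of the attainable orders.

We use (1.1) for all real $d\ge0$. The number $\theta_d$ decreases continuously from $\theta_0=2$ to $1$. Taking logarithms in (1.1) gives

$$\ln\theta_d\sim\frac{\ln d}{d}\qquad(d\to\infty). \tag{2.2}$$

## 3. A secant method with function values

### Curvature from function values

For two points $x,x'$ put $s=x-x'$, $y=g(x)-g(x')$, and

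$$\Gamma(x,x')=(g(x)+g(x'))^Ts+2\big(F(x')-F(x)\big).$$

In the notation of [17, 19], $\Gamma=\gamma^*\|s\|^2$. Eliminating the cubic term between the two expansions in [19, Theorem 3.1] gives the following estimate, which is due to Zhang, Deng and Chen [20].

**Proposition 3.1.** *Under Assumption A, uniformly for $x,x'$ near $x^*$,*

$$\nabla^2F(x)s=y+O(\|s\|^2), \tag{3.1}$$

$$s^T\nabla^2F(x)s=s^Ty+3\Gamma(x,x')+O(\|s\|^4). \tag{3.2}$$

*Proof.* Formula (3.1) is Taylor's theorem. The identity

$$\psi''(0)=6(\psi(1)-\psi(0))-4\psi'(0)-2\psi'(1)$$

holds for all cubic polynomials. Apply it to the cubic Taylor polynomial of $\psi(t)=F(x-ts)$. Since $\psi^{(4)}=O(\|s\|^4)$, we obtain (3.2). $\square$

### Replacing secant equations by scalar equations

After normalization, (3.1) gives a Hessian-vector product with error $O(\|s\|)$, while (3.2) gives one number with error $O(\|s\|^2)$. A point that is too old for (3.1) can thus still be useful in (3.2).

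Let $c=c_m$ be the largest integer in $[1,m]$ such that

$$\theta_{m-c}^{\,c(c+1)/2}\le2. \tag{3.3}$$

The value $c=1$ always qualifies, and the left side increases with $c$. Since $\theta_{m-c}\ge\theta_m$, relations (2.2) and (3.3) give $c_m=o(m)$, and then

$$c_m\sim\sqrt{2\ln2\cdot m/\ln m}. \tag{3.4}$$

Put $N=m-c$ and $M=N+c(c+1)/2$. For $u=(u_1,\dots,u_M)$ with $u_j\in\mathbb R^m$, define a linear map on symmetric $m\times m$ matrices by

$$\mathcal T_u(B)=\big(Bu_1,\dots,Bu_N,\ u_{N+1}^TBu_{N+1},\dots,u_M^TBu_M\big).$$

**Lemma 3.1.** *There are an $M$-periodic sequence of unit vectors $v_k\in\mathbb R^m$ and constants $\delta\in(0,1)$, $\mu>0$ with the following property. If, for some $k$, we have $\|u_j+v_{k-j}\|\le3\delta$ for $1\le j\le M$, then $\|\mathcal T_u(B)\|\ge\mu\|B\|$ for every symmetric $B$.*

*Proof.* Let $e_1,\dots,e_m$ be the coordinate vectors. Take $u_j=e_j$ for $j\le N$, and let the remaining $u_j$ be the vectors $e_i+e_l$ with $N<i\le l\le m$. For this choice $\mathcal T_u$ is injective. Hence $\det(\mathcal T_u^*\mathcal T_u)$ is a nonzero polynomial in $u$.

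The product of this polynomial over the $M$ cyclic shifts of its arguments is also nonzero. So there are nonzero vectors for which every shift gives an injective map. Rescaling the vectors, or changing their signs, preserves injectivity. The constants $\delta,\mu$ now exist by continuity, because there are finitely many shifts. $\square$

### The method

The method keeps an estimate $a_k$ of $x^*$. It evaluates at a prescribed small distance from $a_k$, so that Lemma 3.1 applies. Proximal point steps provide global convergence.

**Algorithm 1.** Secant method with scalar curvature equations.

Step 0. Choose $w\in\mathbb R^n$, $\tau\in(1,\theta_N)$, and $\{v_k\}$ as in Lemma 3.1.

Step 1. Replace $w$ by $p(w)$ and put $h=\|g(w)\|$. If $h=0$, remain at $w$ forever. If $h\ge1$, repeat Step 1.

Step 2. Form the $n\times n$ matrix $Z$ with columns $(p(w+he_i)-p(w))/h$. If $\operatorname{rank}Z\ne m$, go to Step 1. Otherwise let the columns of $U$ be an orthonormal basis of its range.

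Step 3. Put $\rho_k=h^{\tau^{k-M}/2}$ for $k\ge0$. Set $a_0=\dots=a_M=p(w)$ and $k=0$.

Step 4. Evaluate at $x_k=a_k+\rho_kUv_k$, and write $g_k=g(x_k)$. If $\|g_k\|>\sqrt{\rho_k}$, go to Step 1. If $k<M$, go to Step 6.

Step 5. For $1\le j\le M$, put $s_j=U^T(x_k-x_{k-j})$ and $y_j=U^T(g_k-g_{k-j})$. Let $B_k$ be the symmetric matrix of least Frobenius norm that minimizes

$$\sum_{j\le N}\frac{\|Bs_j-y_j\|^2}{\rho_{k-j}^2}
+\sum_{j>N}\frac{\big(s_j^TBs_j-s_j^Ty_j-3\Gamma(x_k,x_{k-j})\big)^2}{\rho_{k-j}^4}. \tag{3.5}$$

If $B_k$ is singular, go to Step 1. Otherwise set $a_{k+1}=x_k-UB_k^{-1}U^Tg_k$.

Step 6. Increase $k$ by one and go to Step 4.

**Remark i.** Steps 4–6 use one evaluation per iteration. We show next that Steps 1–3 are executed only finitely often, so their cost does not affect the order.

## 4. Convergence analysis

Assumptions A and B are in force in this section. Constants may depend on $f$ and on the parameters, but not on $h$ or $k$.

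**Lemma 4.1.** *If Step 1 produces a sufficiently small $h>0$, then Algorithm 1 never returns to Step 1.*

*Proof.* By (2.1), $\|w-x^*\|=O(h)$. Thus $Z\to P$ as $h\to0$. By Assumption B the columns of $Z$ lie in $\operatorname{range}P$. For small $h$ the two ranges therefore coincide, Step 2 succeeds, and all $a_k,x_k$ lie in $L$.

Note that $\rho_0\to0$ as $h\to0$. We may thus assume

$$\rho_{k+1}/\rho_k\le\rho_0^{\tau-1}\le\delta\quad\text{for all }k.$$

We prove by induction that

$$\|a_k-x^*\|\le\delta\rho_k. \tag{4.1}$$

For $k\le M$ this follows from $\|p(w)-x^*\|=O(h)$ and $\rho_k\ge\sqrt h$. Whenever (4.1) holds, we have $\|x_k-x^*\|\le2\rho_k$. Then $\|g_k\|\le2\rho_k/\lambda\le\sqrt{\rho_k}$, so the test in Step 4 is passed.

Suppose that (4.1) holds up to some $k\ge M$. For $u_j=s_j/\rho_{k-j}$,

$$\|u_j+v_{k-j}\|\le\frac{\|x_k-x^*\|+\|a_{k-j}-x^*\|}{\rho_{k-j}}\le3\delta. \tag{4.2}$$

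Hence Lemma 3.1 applies.

Put $H_k=U^T\nabla^2F(x_k)U$. By Proposition 3.1, the square root of (3.5) at $B=H_k$ is $O(\rho_{k-N}+\rho_{k-M}^2)$. Condition (3.3) gives $\tau^{M-N}\le2$, that is,

$$\rho_{k-M}^2\le\rho_{k-N}.$$

The residual of $B_k$ is no larger than that of $H_k$, and the two residual vectors differ by $\mathcal T_u(B_k-H_k)$. Lemma 3.1 therefore yields

$$\|B_k-H_k\|=O(\rho_{k-N}).$$

For small $h$, the matrix $B_k$ has a uniformly bounded inverse. Moreover $U^Tg_k=H_kU^T(x_k-x^*)+O(\rho_k^2)$. It follows that

$$\|a_{k+1}-x^*\|=O(\rho_k\rho_{k-N})
=\rho_{k+1}\,O\big(\rho_k^{\,1+\tau^{-N}-\tau}\big). \tag{4.3}$$

The last exponent is positive because $\tau<\theta_N$. Since $\rho_k\le\rho_0$, (4.3) gives (4.1) at $k+1$ once $h$ is below a threshold independent of $k$. $\square$

**Theorem 4.1. (Order on an affine active set)** *Under Assumptions A and B, for every starting point and every $\tau\in(1,\theta_{m-c_m})$, Algorithm 1 attains order $\tau$.*

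*Proof.* The case $h=0$ is trivial. If Step 1 were executed infinitely often, $w$ would follow the proximal point iteration and $h$ would tend to zero. This contradicts Lemma 4.1.

Thus, after finitely many evaluations, the method stays in Steps 4–6. The test in Step 4 and (2.1) then give

$$\|x_k-x^*\|=O(\sqrt{\rho_k})=O\big(h^{\tau^{k-M}/4}\big),\qquad h<1.$$

The earlier evaluations only shift the index. $\square$

For instance, when $m=2$ every order below $\theta_1\approx1.618$ is attained, whereas $\theta_2\approx1.466$.

## 5. Curved active sets

We now drop Assumption B. The active set cannot in general be learned in finitely many steps, but $P$ can be recovered from its action on $m$ vectors. If $X\in\mathbb R^{n\times m}$ and $X^TPX$ is invertible, then

$$P=PX(X^TPX)^{-1}(PX)^T. \tag{5.1}$$

This is the Nyström formula [16]. To verify it, write $P=RR^T$ with $R\in\mathbb R^{n\times m}$ and note that $R^TX$ is invertible.

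**Algorithm 2.** Run Algorithm 1 with $M=N=m$, with $v_k$ cycling through the coordinate vectors of $\mathbb R^m$, and with the following two changes.

Step 2′. Form $Z$ as before. Let the columns of $U$ be its $m$ leading right singular vectors.

Step 5′. Let $X$ and $Y$ have the columns

$$\frac{x_k-x_{k-j}}{\rho_{k-j}}\quad\text{and}\quad\frac{p(x_k)-p(x_{k-j})}{\rho_{k-j}},\qquad1\le j\le m.$$

Set $P_k=Y(X^TY)^{-1}Y^T$ and $a_{k+1}=x_k-\lambda(I-P_k)^{-1}g_k$. If an inverse does not exist, go to Step 1.

**Theorem 5.1.** *Under Assumption A, for every starting point and every $\tau\in(1,\theta_m)$, Algorithm 2 attains order $\tau$. It uses no function values.*

*Proof.* As $h\to0$ we have $Z\to P$, so the range of $U$ tends to that of $P$. Hence $U^TPU$ is uniformly positive definite.

Repeat the induction (4.1) with a sufficiently small fixed $\delta$. As in (4.2), the columns of $X$ are within $3\delta$ of the columns of $-U$, up to a permutation. So $X^TPX$ has a uniformly bounded inverse.

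Taylor's theorem gives $Y=PX+O(\rho_{k-m})$. By (5.1), $P_k=P+O(\rho_{k-m})$. Since $I-P$ is invertible and

$$\lambda g_k=(I-P)(x_k-x^*)+O(\rho_k^2),$$

Step 5′ is well defined and (4.3) holds with $N=m$. The proofs of Lemma 4.1 and Theorem 4.1 now finish as before. $\square$

## 6. A lower bound for all deterministic methods

We construct the objective while the method runs, in the manner of a resisting oracle [11]. As in the one-variable argument of Brent, Winograd and Wolfe [3], we add analytic perturbations that are invisible at all earlier evaluation points.

To hide both its value and its gradient, a perturbation needs a double zero at each point. For the most recent group of points we use a quadratic form that is singular there. For the preceding group we make the same form vanish, and multiply by just one linear factor. Only the still older groups require squared linear factors.

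The following lemma shows that enough quadratic forms remain. For a subspace $K\subset\mathbb R^m$, let $\operatorname{Sym}(K)$ be the space of symmetric matrices vanishing on $K^\perp$, with the Frobenius norm. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$.

**Lemma 6.1.** *Let $\mathcal S$ be a subspace of $\operatorname{Sym}(K)$ of codimension at most $N$. Let $J\subset K$ be a subspace of dimension at least $q\ge1$. Then there is a unit vector $\xi\in J$ such that the map $\mathcal S\ni S\mapsto S\xi$ has at least $\dim K-4N/q$ singular values of size at least $1/2$.*

*Proof.* Let $\{C_i\}$ be an orthonormal basis of the orthogonal complement of $\mathcal S$ in $\operatorname{Sym}(K)$. Averaging over an orthonormal basis of $J$ gives a unit vector $\xi\in J$ with

$$\sum_i\|C_i\xi\|^2\le\frac1q\sum_i\|C_i\|_F^2\le\frac Nq.$$

Hence the positive semidefinite operator $G=\sum_i(C_i\xi)(C_i\xi)^T$ on $K$ has at most $4N/q$ eigenvalues above $1/4$.

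The adjoint of $S\mapsto S\xi$ sends $y\in K$ to the projection of $(y\xi^T+\xi y^T)/2$ onto $\mathcal S$. The squared norm of this projection is

$$\tfrac12\|y\|^2+\tfrac12(y^T\xi)^2-y^TGy.$$

This is at least $\|y\|^2/4$ on the span of the eigenvectors of $G$ with eigenvalues at most $1/4$. $\square$

**Theorem 6.1.** *Let $m\ge50$. Consider any deterministic method that evaluates values and gradients of functions on $\mathbb R^m$. There are a constant $A>0$ and a real entire function $\Phi$, with $\|\nabla^2\Phi-I\|\le1/10$ on $\mathbb R^m$, whose minimizer $a$ satisfies*

$$\|x_k-a\|\ge\tfrac12\exp\big(-A\,\theta_{m-7\sqrt m}^{\,k}\big)\qquad\text{for all }k\ge1,$$

*where $x_1,x_2,\dots$ are the evaluation points of the method on $\Phi$.*

*Proof.* The symbols $N$, $\tau$ and $a_k$ are defined afresh in this proof.

*Parameters.* Put

$$q=\lceil\sqrt{2m}\rceil,\qquad N=m-4q-3,\qquad\tau=\theta_{N-2}.$$

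For $m\ge50$ we have $N-2>m-4\sqrt{2m}-9\ge m-7\sqrt m>0$. Hence $\tau\le\theta_{m-7\sqrt m}$. Also $4N/q\le2q$.

Using $\tau^{-N}=(\tau-1)/\tau^2$ and summing a geometric series, we get

$$\eta:=\tau-1-\tau^{-N}-2\sum_{i\ge2}\tau^{-iN}
=\tau^{-N}\frac{(\tau-1)(\tau^3-1)}{\tau^2-\tau+1}>0. \tag{6.1}$$

Define

$$r_k=\exp(-A\tau^k),\qquad\kappa_k=2^{k+2}(k+2)!\,\exp(6-A\eta\tau^k).$$

Choose $A$ so large that

$$r_0\le\tfrac12,\qquad r_{k+1}\le r_k/20\ \text{ for all }k,\qquad\sum_{k\ge0}\kappa_k\le\tfrac1{10}. \tag{6.2}$$

*The induction hypothesis.* Given $x_1,\dots,x_k$, and ignoring indices below $1$, put

$$V_k=\operatorname{span}\{x_j:k-N<j\le k\},\qquad K_k=V_k^\perp,$$

$$\mathcal S_k=\{S\in\operatorname{Sym}(K_k):x_j^TSx_j=0\text{ for }k-2N<j\le k-N\}.$$

Then $\dim K_k\ge4q+3$, and $\mathcal S_k$ has codimension at most $N$ in $\operatorname{Sym}(K_k)$. Let $\mathcal M_k(z)$ be the map $\mathcal S_k\ni S\mapsto Sz$. It is linear in $z$, its range lies in $K_k$, and

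$$\|\mathcal M_k(z)\|\le\operatorname{dist}(z,V_k)\le\|z\|. \tag{6.3}$$

We construct functions $\Phi_k$ with minimizers $a_k$ such that:

(a) the first $k$ evaluation points of the method on $\Phi_k$ are $x_1,\dots,x_k$;

(b) $\|\nabla^2\Phi_k-I\|\le\sum_{j<k}\kappa_j$ everywhere;

(c) $\|a_j-a_{j-1}\|\le5r_j$ for $1\le j\le k$;

(d) $\sigma_{q+2}(\mathcal M_j(a_j))\ge r_j$ for $0\le j\le k$.

Start with a unit vector $a_0$ and $\Phi_0(x)=\|x-a_0\|^2/2$. Here $\mathcal S_0$ consists of all symmetric matrices. The adjoint computation in Lemma 6.1 shows that all $m$ singular values of $\mathcal M_0(a_0)$ are at least $1/\sqrt2$, so (d) holds.

Assume (a)–(d) at stage $k$. By (d) and (6.3), for each $j\le k$ there is a linear form $\ell_j$ of norm one that vanishes on $V_j$ and has $\ell_j(a_j)\ge r_j$. By (c) and (6.2), $\|a_k-a_j\|\le r_j/2$. Hence

$$\ell_j(a_k)\ge r_j/2\quad(j\le k),\qquad\|a_k\|\le2. \tag{6.4}$$

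*The direction of the perturbation.* Let $x_{k+1}$ be the next point that the method chooses on $\Phi_k$. Let $J_0\subset K_k$ be spanned by the $q+2$ leading left singular vectors of $\mathcal M_k(a_k)$. Put

$$J=J_0\cap\{a_k,x_{k+1}\}^\perp.$$

Then $\dim J\ge q$ and $J\subset K_{k+1}$. Lemma 6.1, applied to $\mathcal S_{k+1}$, gives a unit vector $\xi\in J$ with

$$\sigma_{2q+3}(\mathcal M_{k+1}(\xi))\ge\tfrac12. \tag{6.5}$$

By (d), there is $S\in\mathcal S_k$ with $Sa_k=\xi$ and $\|S\|_F\le1/r_k$. Note that $a_k^TSa_k=a_k^T\xi=0$.

*The perturbation.* Omitting factors whose index is below $1$, set

$$W(x)=\exp(-x^Tx)\,\ell_{k-N}(x)\prod_{i\ge2}\ell_{k-iN}(x)^2,$$

$$\varphi_k(x)=2r_{k+1}\,(x^TSx)\,\frac{W(x)}{W(a_k)}.$$

Both $\varphi_k$ and its gradient vanish at every $x_j$ with $j\le k$:

- If $k-N<j\le k$, then $Sx_j=0$.
- If $k-2N<j\le k-N$, then $x_j^TSx_j=0$ and $\ell_{k-N}(x_j)=0$.
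- If $j\le k-2N$, then one of the squared factors vanishes at $x_j$.

Since $a_k^TSa_k=0$, we also have

$$\nabla\varphi_k(a_k)=4r_{k+1}\xi. \tag{6.6}$$

We next bound $\varphi_k$. The function $W$ contains at most $k$ linear factors, counted with multiplicity. By (6.1) and (6.4), we can write $\varphi_k(z)=b_kH_k(z)\exp(-z^Tz)$, where $H_k$ is a homogeneous polynomial of degree $d\le k+2$ and

$$|H_k(z)|\le\|z\|^d\ \text{ on }\mathbb C^m,\qquad|b_k|\le2^{k+1}\exp(4-A\eta\tau^k). \tag{6.7}$$

When $\|\operatorname{Im}z\|\le1$, we have $|\exp(-z^Tz)|\le\exp(2-\|z\|^2)$. Moreover $t^d\exp(-t^2)\le d!$ for $t\ge0$. So $|\varphi_k|\le|b_k|(k+2)!\exp(2)$ on this strip. Cauchy's estimate for second directional derivatives gives

$$\|\nabla^2\varphi_k(x)\|\le\kappa_k\qquad(x\in\mathbb R^m).$$

Thus both functions $\Phi_k\pm\varphi_k$ satisfy (a) and (b) at stage $k+1$.

*The sign.* Let $a^\pm$ be their minimizers. Any average of their Hessians is within $1/10$ of $I$, so its inverse is within $1/9$ of $I$. Integrating the Hessian from $a_k$ to $a^\pm$ and using (6.6), we obtain

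$$a^\pm-a_k=\mp4r_{k+1}(\xi+\omega^\pm),\qquad\|\omega^\pm\|\le\tfrac19.$$

Both signs therefore satisfy (c). By (6.3) and (6.5),

$$\sigma_{2q+3}\big(\mathcal M_{k+1}(a^-)-\mathcal M_{k+1}(a^+)\big)\ge8r_{k+1}\big(\tfrac12-\tfrac19\big)\ge2r_{k+1}.$$

Weyl's inequality $\sigma_{2i-1}(X-Y)\le\sigma_i(X)+\sigma_i(Y)$, with $i=q+2$, shows that one of the two signs satisfies (d). Let $\Phi_{k+1}$ be the function with that sign. This completes the induction.

*The limit.* By (6.7), $\Phi_k$ converges locally uniformly on $\mathbb C^m$ to an entire function $\Phi$. It satisfies the Hessian bound by (b), and its minimizer is $a=\lim a_k$.

No later perturbation changes an earlier answer, so the method generates $x_1,x_2,\dots$ on $\Phi$. Finally, $x_k\in V_k$, and (6.4) gives

$$\|x_k-a\|\ge\ell_k(a)\ge r_k/2.\qquad\square$$

We can now state the main result.

**Theorem 6.2. (Optimal order)** *Let $n\ge m\ge50$. Let $\tau_A$ be the optimal order of deterministic methods under Assumption A, and let $\tau_{AB}$ be the optimal order under Assumptions A and B. Then*

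$$\theta_m\le\tau_A\le\theta_{m-7\sqrt m},\qquad\theta_{m-c_m}\le\tau_{AB}\le\theta_{m-7\sqrt m}.$$

*The same bounds hold if $F$ is required to be analytic near $x^*$. In particular, writing $\tau_{AB}=\theta_{m-\Delta}$, we have, uniformly in $n$,*

$$(1+o(1))\sqrt{\frac{2\ln2\cdot m}{\ln m}}\le\Delta\le7\sqrt m.$$

*Proof.* The attainable orders come from Theorems 4.1 and 5.1 and from (3.4). It remains to realize the functions of Theorem 6.1 as regularizations.

Let $\|\nabla^2\Phi-I\|\le1/10$ and put $G=\Phi/(2\lambda)$. The Hessian of the convex conjugate $G^*$ lies between $\lambda I/0.55$ and $\lambda I/0.45$. Hence $G^*-\lambda\|\cdot\|^2/2$ is finite and strongly convex. Its conjugate $f_0$ is finite and convex, and the regularization of $f_0$ is

$$\big(f_0^*+\lambda\|\cdot\|^2/2\big)^*=G.$$

For $(u,z)\in\mathbb R^m\times\mathbb R^{n-m}$, put $f(u,z)=f_0(u)+\|z\|_1$. Its regularization is $G(u)$ plus a known function of $z$, which equals $\|z\|^2/(2\lambda)$ near $z=0$. Near the minimizer,

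$$p(u,z)=\big(u-\tfrac12\nabla\Phi(u),\,0\big).$$

If $\Phi$ is entire, Assumptions A and B hold and $F$ is analytic near $x^*$.

One evaluation of $F$ is simulated by one evaluation of $\Phi$. So every method for $(P)$ induces a method for $\Phi$, and Theorem 6.1 rules out every order above $\theta_{m-7\sqrt m}$. $\square$

**Remark ii.** Exact answers are admissible for the approximate proximal oracle of [19]. The bound $\theta_{m-7\sqrt m}$ therefore also holds for deterministic methods using that oracle, whatever tolerances they choose.

## 7. Conclusion

Under Assumption A, the best coefficient of $\ln\ln(1/\epsilon)$ in the number of exact evaluations used by a deterministic method is $(1+o(1))\,m/\ln m$, uniformly in $n$. On an affine active set, the corrected secant equation yields an order strictly above that of the secant method. The best possible gain is $m^{1/2+o(1)}$ dimensions, even for locally analytic regularizations.

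These results are asymptotic. The algorithms store more than a conjugate gradient method does, and we have not studied their numerical behavior.

Three questions remain open here. The first is to remove the factor $\sqrt{\ln m}$ between the two bounds. The second is whether a comparable gain is possible on curved active sets. The third is how much of the gain is available from gradients alone: Algorithm 1 uses function values, but we have not shown that they are necessary.
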